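\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newdefinition{example}{Example}
\newdefinition{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the $H$-Tensor Criterion for Tensor-Generated Matrices with Nonnegative Diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
$H$-tensors are a basic tool for certifying positive definiteness and locating tensor eigenvalues. Xiong and Liu associated a square matrix with each complex tensor and proved that the tensor is an $H$-tensor whenever this matrix is an $H$-matrix. Their standing convention makes the diagonal of the matrix positive, and we show that this sign condition cannot be dropped. In this work, we give a short proof of their theorem for all orders $m\geq 2$ and all dimensions. The proof reads the matrix off a Jacobian and integrates along one polygonal path. It needs neither the arithmetic-geometric mean inequality nor a regrouping of multiple sums, and it quotes nothing beyond elementary calculus. For real tensors, the same integration gives an $H$-eigenvalue inclusion theorem that allows cancellation between entries.
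\end{abstract}

\begin{keyword}
$H$-tensor \sep $H$-matrix \sep tensor-generated matrix \sep $H$-eigenvalue
\end{keyword}

\end{frontmatter}

\section{Introduction}

Higher-order tensors and their eigenvalues \cite{Lim,Qi} arise in the study of Markov chains \cite{LiNg}, of multivariate forms in control theory \cite{NiQiWang}, and of quantum spin states \cite{Giraud}. Many natural questions about them are NP-hard \cite{HillarLim}, so sufficient conditions that are easy to check are valuable. One such condition is being an $H$-tensor \cite{DingQiWei,LiWang}. For example, a real symmetric $H$-tensor of even order with positive diagonal entries is positive definite \cite{LiWang}. Criteria for recognizing $H$-tensors can be found in \cite{Kannan,LiLiuQi}.

Xiong and Liu \cite{XL} obtained a criterion that involves only a matrix. From a tensor $\mathcal{A}$ of order $m$ and dimension $n$ they build an $n\times n$ matrix $A$, and they work under the convention that its diagonal is positive \cite[Remark 2]{XL}. Their main theorem \cite[Theorem 1]{XL} states that $\mathcal{A}$ is an $H$-tensor if $A$ is an $H$-matrix. The proof applies the arithmetic-geometric mean (AM-GM) inequality to each monomial, splits the resulting sums according to the position and the value of an index, and reassembles them into the entries of a scaled matrix. We know of no other published proof.

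In this paper, we replace those steps by one integration. Apart from the diagonal term, each row of the $H$-tensor condition is a polynomial, and the coefficients that define $A$ are its partial derivatives at $(1,\dots,1)$, divided by $m-1$. We start at the origin, raise all coordinates together, and stop each one at its prescribed value. Along this path the partial derivatives have an immediate upper bound, and integrating that bound proves the theorem.

Two ingredients come from earlier work. The choice of the scaling vector, and the estimate that it is used with, are those of \cite{XL}; we prove the estimate differently. Truncating variables at a common level is a classical device for Young's inequality with several factors, an inequality that goes back to Cooper \cite{Cooper} and Oppenheim \cite{Oppenheim}; see also \cite{HLP}. Our contribution is to apply this device to a whole row of the tensor, where it produces the tensor-generated matrix directly.

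Section 2 collects the definitions. Section 3 contains the proof and a comparison with the earlier one. Section 4, which the proof does not need, applies the same argument to the $H$-eigenvalues of real tensors and gives two examples.

\section{Preliminaries}

Let $m\geq 2$ and $N=\{1,\dots,n\}$. We write $\mathbb{C}^{[m\times n]}$ and $\mathbb{R}^{[m\times n]}$ for the complex and the real tensors of order $m$ and dimension $n$. We put $e=(1,\dots,1)^{\top}$ and denote by $\partial_j$ the partial derivative in the $j$-th variable. Inequalities between vectors are entrywise.

For $i\in N$, let $\Delta_i=N^{m-1}\setminus\{(i,\dots,i)\}$. Given $\mathcal{A}=(a_{i_1\cdots i_m})\in\mathbb{C}^{[m\times n]}$, define
\begin{equation*}
p_i(x)=\sum_{(i_2,\dots,i_m)\in\Delta_i}|a_{ii_2\cdots i_m}|\,x_{i_2}\cdots x_{i_m}.
\end{equation*}

\begin{definition}[\cite{LiWang}]
The tensor $\mathcal{A}$ is an $H$-tensor if there is a vector $x>0$ such that
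\begin{equation}\label{Htensor}
p_i(x)<|a_{i\cdots i}|\,x_i^{m-1},\qquad i\in N.
\end{equation}
\end{definition}

For $m=2$ this is the usual notion of a nonsingular $H$-matrix \cite{Varga}. Thus $B=(b_{ij})$ is an $H$-matrix if there is a vector $y>0$ such that
\begin{equation}\label{Hmatrix}
\sum_{j\neq i}|b_{ij}|\,y_j<|b_{ii}|\,y_i,\qquad i\in N.
\end{equation}

\section{Tensor-generated matrices and the $H$-tensor criterion}

In this section, we recall the construction of \cite{XL} and prove the criterion.

\subsection{The criterion and its proof}

\begin{definition}[{\cite[Definition 1]{XL}}]
For $\mathcal{A}\in\mathbb{C}^{[m\times n]}$ and $i,j\in N$, let
\begin{equation*}
s_{ij}=\frac{1}{m-1}\sum_{k=2}^{m}\ \sum_{\substack{(i_2,\dots,i_m)\in\Delta_i\\ i_k=j}}|a_{ii_2\cdots i_m}|.
\end{equation*}
The tensor-generated matrix $A$ of $\mathcal{A}$ has diagonal entries $|a_{i\cdots i}|-s_{ii}$ and off-diagonal entries $s_{ij}$.
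\end{definition}

\begin{theorem}[Xiong and Liu]\label{main}
Let $\mathcal{A}\in\mathbb{C}^{[m\times n]}$ satisfy $|a_{i\cdots i}|\geq s_{ii}$ for all $i\in N$. If its tensor-generated matrix $A$ is an $H$-matrix, then $\mathcal{A}$ is an $H$-tensor.
\end{theorem}

\begin{proof}
Take $y>0$ satisfying \eqref{Hmatrix} for $A$, and put $x_j=y_j^{1/(m-1)}$. For $t\geq 0$ let $\gamma(t)$ have the coordinates $\min\{x_j,t\}$. This is a polygonal path from $0$ to $x$, whose $j$-th coordinate moves at unit speed until time $x_j$ and then stops.

Fix $i\in N$. By the product rule, $\partial_jp_i(e)=(m-1)s_{ij}$, since a monomial $x_{i_2}\cdots x_{i_m}$ contributes once for each $k$ with $i_k=j$. The polynomial $\partial_jp_i$ is homogeneous of degree $m-2$ with nonnegative coefficients, and $0\leq\gamma(t)\leq te$. Hence $\partial_jp_i(\gamma(t))\leq(m-1)s_{ij}t^{m-2}$. Integrating along $\gamma$ from $p_i(0)=0$, we get
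\begin{equation}\label{key}
p_i(x)=\sum_{j=1}^{n}\int_0^{x_j}\partial_jp_i(\gamma(t))\,dt
\leq\sum_{j=1}^{n}s_{ij}x_j^{m-1}<|a_{i\cdots i}|\,x_i^{m-1}.
\end{equation}
The last inequality is \eqref{Hmatrix} for $A$, because $|a_{i\cdots i}|-s_{ii}\geq0$. This proves \eqref{Htensor}.
\end{proof}

\subsection{Remarks on the statement and the proof}

\begin{remark}
Theorem \ref{main} is \cite[Theorem 1]{XL} at full strength. The sign condition is not displayed in that statement, but it is adopted for the whole paper in \cite[Remark 2]{XL}. The proof there uses it when the modulus of $|a_{i\cdots i}|-s_{ii}$ is dropped. Example \ref{sign} below shows that the assertion is false without it.
\end{remark}

\begin{remark}
If the AM-GM inequality is taken as known, the argument of \cite{XL} can also be condensed to a few lines. The proof above has that length without this input. The input is not incidental, because Theorem \ref{main} implies the AM-GM inequality for $m-1$ numbers.

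To see this, let $u_2,\dots,u_m>0$, and let $d$ exceed their arithmetic mean. Take $n=m$, and let the nonzero entries of $\mathcal{A}$ be
\begin{equation*}
a_{1\cdots1}=d,\qquad a_{12\cdots m}=1,\qquad a_{j\cdots j}=1,\qquad a_{j1\cdots1}=u_j\qquad(2\leq j\leq m).
\end{equation*}
Then $s_{1j}=1/(m-1)$ and $s_{j1}=u_j$ for $j\geq2$, and all other $s_{ij}$ vanish. The vector $y=(1,u_2+\varepsilon,\dots,u_m+\varepsilon)^{\top}$ satisfies \eqref{Hmatrix} for $A$ when $\varepsilon>0$ is small. So \eqref{Htensor} has a positive solution, which we scale to have $x_1=1$. Its rows give $x_j^{m-1}>u_j$ for $j\geq 2$, and
\begin{equation*}
d>x_2\cdots x_m>(u_2\cdots u_m)^{1/(m-1)}.
\end{equation*}
Letting $d$ decrease to the arithmetic mean yields the AM-GM inequality. Every proof of Theorem \ref{main} therefore either quotes this inequality or proves it along the way, and \eqref{key} does the latter.
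\end{remark}

\section{Application to $H$-eigenvalue inclusion sets}

The integration in \eqref{key} needs only a bound on the partial derivatives. It can therefore be carried out before absolute values of the entries are taken, which an estimate of each monomial separately does not allow.

\subsection{An inclusion theorem with cancellation}

For $\mathcal{A}\in\mathbb{R}^{[m\times n]}$, put
\begin{gather*}
q_i(z)=\sum_{(i_2,\dots,i_m)\in\Delta_i}a_{ii_2\cdots i_m}z_{i_2}\cdots z_{i_m},\\
c_{ij}=\frac{1}{m-1}\max_{z\in[-1,1]^n}|\partial_jq_i(z)|.
\end{gather*}
On the cube we have $|\partial_jq_i(z)|\leq\partial_jp_i(e)$, so $c_{ij}\leq s_{ij}$. A real number $\lambda$ is an $H$-eigenvalue of $\mathcal{A}$ \cite{Lim,Qi} if some nonzero $z\in\mathbb{R}^n$ satisfies
\begin{equation}\label{eig}
q_i(z)=(\lambda-a_{i\cdots i})z_i^{m-1},\qquad i\in N.
\end{equation}

\begin{theorem}\label{incl}
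Let $\lambda$ be an $H$-eigenvalue of $\mathcal{A}\in\mathbb{R}^{[m\times n]}$. Define $B=(b_{ij})$ by $b_{ii}=|\lambda-a_{i\cdots i}|-c_{ii}$ and $b_{ij}=c_{ij}$ for $j\neq i$. If all $b_{ii}$ are positive, then $B$ is not an $H$-matrix.
\end{theorem}

\begin{proof}
Suppose that $y>0$ satisfies \eqref{Hmatrix} for $B$. Scale a solution $z\neq0$ of \eqref{eig} so that $|z_j|^{m-1}\leq y_j$ for all $j$, with equality for some index $i$. Let $\gamma(t)$ have the coordinates $\operatorname{sgn}(z_j)\min\{|z_j|,t\}$. Since $\gamma(t)\in[-t,t]^n$, homogeneity gives $|\partial_jq_i(\gamma(t))|\leq(m-1)c_{ij}t^{m-2}$. Integrating along $\gamma$, we obtain
\begin{align*}
|\lambda-a_{i\cdots i}|\,y_i=|q_i(z)|
&\leq\sum_{j=1}^{n}\int_0^{|z_j|}|\partial_jq_i(\gamma(t))|\,dt\\
&\leq\sum_{j=1}^{n}c_{ij}y_j<|\lambda-a_{i\cdots i}|\,y_i,
\end{align*}
which is a contradiction.
\end{proof}

Any sufficient condition for $H$-matrices now gives an inclusion set. We illustrate this with the following known fact \cite{LiTsatsomeros}: a matrix $B$ of size $n\geq2$ is an $H$-matrix if
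\begin{equation*}
|b_{ii}||b_{jj}|>\Big(\sum_{k\neq i}|b_{ik}|\Big)\Big(\sum_{k\neq j}|b_{jk}|\Big)\qquad\text{for all } i\neq j.
\end{equation*}
Together with Theorem \ref{incl}, it yields a set of Brauer type.

\begin{corollary}\label{brauer}
Let $\mathcal{A}\in\mathbb{R}^{[m\times n]}$ with $n\geq2$, and put $R_i=\sum_{j\neq i}c_{ij}$. Every $H$-eigenvalue $\lambda$ of $\mathcal{A}$ satisfies either $|\lambda-a_{i\cdots i}|\leq c_{ii}$ for some $i$, or
\begin{equation}\label{oval}
\big(|\lambda-a_{i\cdots i}|-c_{ii}\big)\big(|\lambda-a_{j\cdots j}|-c_{jj}\big)\leq R_iR_j
\end{equation}
for some $i\neq j$.
\end{corollary}

\begin{remark}
The numbers $c_{ij}$ may be hard to compute, but the proofs remain valid with any upper bounds in their place. With the bounds $s_{ij}$, the sets \eqref{oval} become the modified ovals of Cassini of \cite[Section 5]{XL}. The first alternative in Corollary \ref{brauer} does not appear there, and Example \ref{sign} shows that it is needed.
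\end{remark}

\subsection{Numerical examples}

\begin{example}\label{sign}
Let $\mathcal{A}\in\mathbb{R}^{[4\times2]}$ have the nonzero entries $a_{1111}=a_{2222}=1$ and $a_{1112}=a_{2221}=6$. Then $p_1=6x_1^2x_2$ and $p_2=6x_1x_2^2$, so
\begin{equation*}
(s_{ij})=(c_{ij})=\begin{pmatrix}4&2\\2&4\end{pmatrix},\qquad
A=\begin{pmatrix}-3&2\\2&-3\end{pmatrix}.
\end{equation*}
The matrix $A$ is strictly diagonally dominant, and hence an $H$-matrix. However, \eqref{Htensor} would require both $x_1>6x_2$ and $x_2>6x_1$, so $\mathcal{A}$ is not an $H$-tensor. Moreover, $\lambda=1$ is an $H$-eigenvalue with eigenvector $(1,0)^{\top}$, and it violates \eqref{oval} because $16>4$.
\end{example}

\begin{example}
Let $\mathcal{A}\in\mathbb{R}^{[4\times2]}$ be symmetric, with $a_{1112}=1$, $a_{1222}=-1$ and $a_{1111}=a_{1122}=a_{2222}=0$. Then $q_1=3z_1^2z_2-z_2^3$ and $q_2=z_1^3-3z_1z_2^2$, so
\begin{equation*}
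(s_{ij})=\begin{pmatrix}2&2\\2&2\end{pmatrix},\qquad
(c_{ij})=\begin{pmatrix}2&1\\1&2\end{pmatrix}.
\end{equation*}
Corollary \ref{brauer} gives $|\lambda|\leq3$, whereas the numbers $s_{ij}$ give only $|\lambda|\leq4$. Every eigenvector has $z_1\neq0$. With $\tau=z_2/z_1$, the system \eqref{eig} reduces to $\lambda=3\tau-\tau^3$ and $(\tau^2+1)(\tau^4-4\tau^2+1)=0$, so the $H$-eigenvalues are $\pm\sqrt2$.
\end{example}

\section*{Conclusions}

The numbers $s_{ij}$ that define the tensor-generated matrix form the Jacobian of $(p_1,\dots,p_n)$ at $e$, divided by $m-1$. Once this is observed, the criterion of Xiong and Liu, with its sign condition on the diagonal, follows from one integration along a polygonal path. For real tensors, the same integration applied to the signed entries gives $H$-eigenvalue inclusion sets that can be strictly smaller than those built from the $s_{ij}$.

\end{document}
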